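# The Value of Elapsed Service Times for Pricing in Large Multi Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a farm of $K$ servers with Poisson arrivals, i.i.d. valuations and no waiting room. Prices based on the number of busy servers earn the same under all service time distributions with a given mean. A provider that also tracks elapsed service times therefore earns at least the $M/M/K/K$ optimum. We ask how much more it can earn, and which service distribution allows the most. We answer this for large systems in which demand grows in proportion to $K$, capacity binds, and the revenue curve is concave with slope $c>0$ and curvature $\sigma>0$ at capacity. In units of $(\sigma c^2K)^{1/3}$, the $M/M/K/K$ optimum falls short of the fluid bound by an amount tending to $2.946\ldots$, an Airy constant. For every fixed service distribution, every policy asymptotically loses at least $(9\pi^2/8)^{1/3}\approx2.231$, even if service times are revealed upon admission. Deterministic service attains this constant. In contrast, elapsed times bring no gain of this order when the service distribution has a bounded density.

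## 1 Introduction

A provider who rents out servers knows how many are busy, and also how long each job has been running. The second piece of information is useless when service times are exponential. Otherwise it helps to predict when capacity will return, and prices can anticipate this.

Ashok Krishnan, Singh, Maguluri and Parag [1] compute the optimal prices for exponential service. They then note that these prices earn the same revenue under any other service distribution with the same mean, by the insensitivity of the loss system. Exponential service is thus the worst case for the provider. We ask for the other extreme. *Which service distribution is best, and by how much does it beat the exponential?* The state now contains up to $K$ real ages, and the question calls for a bound that holds over all policies and all distributions.

### 1.1 Our Contribution

We let the arrival rate grow in proportion to $K$ and keep the service distribution $F$ fixed. We assume that capacity binds and that the revenue curve is concave, with slope $c>0$ and curvature $\sigma>0$ at capacity (Assumption 1). Let $-\omega\approx-2.338$ be the largest zero of the Airy function, and set
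$$\gamma_K=(\sigma c^2K)^{1/3},\qquad \kappa_M=2^{1/3}\omega\approx2.946,\qquad \kappa_D=(9\pi^2/8)^{1/3}\approx2.231 .$$
Losses are measured from the fluid bound.

1. The best prices based on occupancy lose $(\kappa_M+o(1))\gamma_K$. If $F$ has a bounded density, observing elapsed service times does not improve this constant (Theorem 4).
2. For every $F$, every policy loses at least $(\kappa_D-o(1))\gamma_K$. This holds even if each service time is revealed just after admission (Theorem 5, our main result).
3. With deterministic service, the optimal loss is $(\kappa_D+o(1))\gamma_K$ (Theorem 11).

Hence deterministic service is asymptotically best. Information about jobs in service can remove the fraction $1-\kappa_D/\kappa_M\approx24.3\%$ of the loss, and no more.

### 1.2 Related Work

The closest work is by Balseiro, Ma and Zhang [2], who use the same scaling. For smooth revenue curves they show that the best occupancy based policy loses order $K^{1/3}$, up to logarithmic factors. Their lower bounds concern occupancy based policies. We cover all policies and identify the constants.

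Besbes, Elmachtoub and Sun [3] show that a static price earns at least $15/19$ of the optimum under regular valuations and exponential service. Elmachtoub and Shi [4] extend this to general service times, against policies that use elapsed times. Such multiplicative guarantees do not resolve terms of order $K^{1/3}$. The cube root scale and the associated one dimensional drift control problem appear for a single server in Kim and Randhawa [5]; see also Qu and Varma [6]. Our analysis of occupancy based prices is of the same kind. Moretta and Ziedins [7] study admission control when service consists of exponential phases. Bray [8] studies lookahead in a two class loss system with exponential service.

We borrow several ideas. A constraint on sliding windows can be rewritten as a non-crossing condition for paths, as in Shepp [9] and in work on scan statistics [10]. The cost of confining non-crossing paths is a free fermion energy [11]. Exponential demand linearizes the Bellman equation [12]. The determinant in Section 6 is modelled on Bethe ansatz solutions of the exclusion process [13, 14]. The main new step is a comparison of an arbitrary service distribution with the deterministic one. It uses a decomposition into paths and a Gaussian covariance comparison.

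*Notation.* We write $\bar F=1-F$, $\bar G=1-G$, $\varepsilon=K^{-1/3}$ and $H(a)=a\log a-a+1$. For a process $Z$, let $\langle Z\rangle_T=T^{-1}\mathbb E\int_0^TZ_t\,dt$. For $y\in\mathbb R_+^n$, let $|y|=\sum_vy_v$. The Frobenius norm of a matrix is $\|\cdot\|_{\rm F}$.

## 2 System Model

Jobs arrive at $K$ initially idle servers as a Poisson process of rate $\lambda=\Lambda K$, where $\Lambda>1$ is fixed. Valuations are i.i.d. with a continuous distribution $G$. Service times are i.i.d. with distribution $F$ on $(0,\infty)$ and mean one, and are independent of everything else. A job joins if a server is idle and its valuation is at least the current price. Otherwise it is lost.

Let $Y_t$ be the number of idle servers. We describe the price at time $t$ by the admission rate $Ka_t$ that it induces. Thus $a_t\in[0,\Lambda]$, and $a_t=0$ when $Y_{t-}=0$. The expected revenue up to time $T$ is
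$$\mathbb ER(T)=\mathbb E\int_0^TKr(a_t)\,dt,\qquad r(a)=a\,\bar G^{-1}(a/\Lambda),\quad r(0)=0 .$$

**Assumption 1.** The function $r$ is concave on $[0,\Lambda]$ and twice continuously differentiable near $1$, with $c=r'(1)>0$ and $\sigma=-r''(1)>0$.

For unit mean exponential valuations, this holds when $\Lambda>e$, with $c=\log\Lambda-1$ and $\sigma=1$.

We consider three classes of policies.

- An *occupancy policy* sets $a_t$ as a function of $Y_{t-}$.
- An *age policy* may use all past arrivals, admissions and departures, and may randomize.
- A *residual policy* is, in addition, told the service time of each job immediately after that job is admitted.

Let $A_j$ and $S_j$ be the admission time and service time of the $j$th admitted job. In the filtration that reveals $S_j$ at time $A_j$, under any of these policies,
$$\text{the points }(A_j,S_j)\text{ have compensator }Ka_t\,dt\,F(ds).\tag{1}$$

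The revenue rate of a policy is $\limsup_T\mathbb ER(T)/T$. Its suprema over the three classes are denoted by
$$\theta_K^{\rm occ}\le\theta_K^{\rm age}(F)\le\theta_K^{\rm res}(F).$$
Suppose an occupancy policy uses the rate $a_y$ when $y$ servers are idle. By insensitivity [15], for every $F$ the long run distribution $\pi$ of $Y$ solves
$$\pi_yKa_y=\pi_{y-1}(K-y+1),\qquad y=1,\dots,K.\tag{2}$$
So $\theta_K^{\rm occ}$ does not depend on $F$, and it equals the $M/M/K/K$ optimum of [1].

**Problem 2.** Find the largest possible size of $\theta_K^{\rm age}(F)-\theta_K^{\rm occ}$ for large $K$, and a distribution $F$ that attains it.

## 3 Computation of Revenue Loss

Define $\ell(a)=r(1)+c(a-1)-r(a)$. By Assumption 1, $\ell(a)/H(a)\to\sigma$ as $a\to1$. Moreover, $\ell(a)$ lies between two positive multiples of $(a-1)^2$ on $[0,\Lambda]$.

**Lemma 3.** For fixed $K$, uniformly over policies, as $T\to\infty$,
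$$Kr(1)-\mathbb ER(T)/T=\langle cY+K\ell(a)\rangle_T+o(1).$$

*Proof.* By (1),
$$\mathbb E\int_0^T(K-Y_t)\,dt=\int_0^TK\,\mathbb E[a_t]\,\mathbb E[\min(S,T-t)]\,dt .$$
Since $a$ is bounded and $\mathbb ES=1$, this gives $\langle Ka\rangle_T=K-\langle Y\rangle_T+o(1)$. Now substitute $r(a)=r(1)+c(a-1)-\ell(a)$. ∎

Thus $Kr(1)$ bounds every revenue rate. This is the fluid bound, and the provider falls short of it through idle servers and price variation. For each policy class we write $\Delta_K=Kr(1)-\theta_K$, with the corresponding superscript.

## 4 Pricing by Occupancy

We first find the loss of the benchmark. The same argument shows that elapsed times do not help, to leading order, for smooth service distributions.

**Theorem 4.** Under Assumption 1, the following hold.

(a) $\Delta_K^{\rm occ}/\gamma_K\to\kappa_M$.

(b) Suppose $F$ has a density $f$ whose hazard rate $\nu=f/\bar F$ satisfies $\mathbb E\sqrt{\nu(S)}<\infty$. Then $\Delta^{\rm age}_K(F)/\gamma_K\to\kappa_M$.

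The proof is in Appendix A. Every bounded density satisfies the condition in (b), because $\int f^{3/2}\bar F^{-1/2}\le2\|f\|_\infty^{1/2}$.

## 5 General Service Times

**Theorem 5.** Under Assumption 1, for every fixed $F$,
$$\liminf_{K\to\infty}\Delta_K^{\rm res}(F)/\gamma_K\ge\kappa_D .$$
If $F$ has no atoms, $\kappa_D$ can be replaced by the larger constant $\omega$.

This follows from Lemma 3 and the next proposition, with $b=c/\sigma$ and $h=\ell/\sigma$. We will use the freedom in $h$ again in Section 6.

**Proposition 6.** Fix $F$, $b>0$ and $\Lambda>1$. Let $h:[0,\Lambda]\to[0,\infty)$ be bounded and measurable. Suppose $h(a)/H(a)\to1$ as $a\to1$, and $h$ is bounded away from zero outside each neighbourhood of $1$. Then
$$\liminf_{K\to\infty}\ \varepsilon\inf\ \liminf_{T\to\infty}\ \langle bY+Kh(a)\rangle_T\ \ge\ \kappa_Db^{2/3},$$
where the infimum is over residual policies. If $F$ has no atoms, $\kappa_D$ can be replaced by $\omega$.

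We will cut time into short cells and view the idle server process in all cells side by side. An atom of $F$ links each cell to a later one, since admissions in the first cause departures in the second. These links form a network, which is a single chain when service is deterministic. The first lemma below says that no network does better than a chain. The second lets us ignore the part of $F$ outside its large atoms.

### 5.1 Auxiliary lemmas

Fix $L>0$. For a continuous $x:[0,L]\to\mathbb R$, put $\tilde x=x-\min x$ and
$$\Psi(x)=b\int_0^L\tilde x(s)\,ds+\tilde x(0)+\tilde x(L).$$
The map $\Psi$ is unchanged when a constant is added to $x$. It is Lipschitz in the supremum norm, with constant $2(bL+2)$. Let $V_d$ be the $d\times d$ shift matrix, defined by $V_d\mathbf e_j=\mathbf e_{j+1}$ for $j<d$ and $V_d\mathbf e_d=0$.

**Lemma 7.** Let $P=\sum_{i=1}^mp_iV_n^{n_i}$, with integers $n_i\ge1$, weights $p_i\ge0$ and $\sum_ip_i\le1$. Let $X$ be a centred Brownian motion in $\mathbb R^n$ with covariance $\Gamma=2I-P-P^\top$ per unit time. For every deterministic, continuous, piecewise linear $\beta:[0,L]\to\mathbb R^n$,
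$$\frac1n\log\mathbb E\exp\Big(-\sum_{v=1}^n\Psi(X_v+\beta_v)\Big)\le-\kappa_Db^{2/3}L+\log\Big(1+\frac{bL}2\Big).$$
If $P=0$, then $\kappa_D$ can be replaced by $\omega$.

The proof is in Appendix B.

Next, split a vector $\xi\in\mathbb R^{nJ}$ into consecutive blocks $\xi^{(1)},\dots,\xi^{(n)}\in\mathbb R^J$. Let $\hat\Psi:\mathbb R^J\to\mathbb R$ be bounded below and $M$-Lipschitz. Define
$$\Phi(\xi)=-\sum_{v=1}^n\hat\Psi(\xi^{(v)}),\qquad \Pi(\Sigma)=\sup_{\beta\in\mathbb R^{nJ}}\log\mathbb Ee^{\Phi(\beta+Z_\Sigma)},\tag{3}$$
where $Z_\Sigma$ is a centred Gaussian vector with covariance $\Sigma$.

**Lemma 8.** For any two covariance matrices,
$$\frac{\Pi(\Sigma)-\Pi(\Sigma')}n\le MJ^{1/4}\Big(\frac{\|\Sigma-\Sigma'\|_{\rm F}}{\sqrt n}\Big)^{1/2}.$$

*Proof.* Write $\Sigma'-\Sigma=D_+-D_-$, using the positive and negative parts. Adding an independent Gaussian vector only averages over the shift $\beta$. Hence
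$$\Pi(\Sigma+D_+)=\Pi(\Sigma'+D_-)\le\Pi(\Sigma').$$
By Jensen's inequality and the Cauchy–Schwarz inequality, for every $x$,
$$\log\mathbb Ee^{\Phi(x+Z_{D_+})}\ge\Phi(x)-M\sum_v\mathbb E\|Z_{D_+}^{(v)}\|\ge\Phi(x)-M\sqrt{n\operatorname{tr}D_+}.$$
So $\Pi(\Sigma)\le\Pi(\Sigma+D_+)+M\sqrt{n\operatorname{tr}D_+}$. Finally, $\operatorname{tr}D_+\le\sqrt{nJ}\,\|\Sigma-\Sigma'\|_{\rm F}$. ∎

### 5.2 Proof of Proposition 6

**Step 1: Choice of parameters.** Fix $L$. Consider a Brownian motion of variance rate $2$ on $[0,L]$, and its linear interpolation on $J$ equal subintervals. Choose $J$ so large that the expected supremum distance between the two is at most $1/(2bL+4)$.

For $\xi\in\mathbb R^J$, let $\Psi_J(\xi)$ be the value of $\Psi$ on the piecewise linear path with increments $\xi$. Since $\Psi_J$ is Lipschitz, mollification gives a smooth $\hat\Psi$ with $|\hat\Psi-\Psi_J|\le1$ and bounded derivatives of orders one to three. Let $M$ be its Lipschitz constant, and define $\Phi$ and $\Pi$ by (3).

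List the atoms $x_1,x_2,\dots$ of $F$ in nonincreasing order of their masses $p_1,p_2,\dots$. Choose $m\ge0$ with
$$M\sqrt{2L}\,p_{m+1}^{1/4}\le1,$$
where $p_{m+1}=0$ if there are no further atoms.

For each $\eta>0$, there is a length such that every interval of that length contains a number $q$ for which all of $qx_1,\dots,qx_m$ are within $\eta$ of integers. This is the almost periodicity of trigonometric polynomials [16]. We can therefore choose a cell length $\tau=\tau_K$ and integers $n_i=n_i(K)\ge1$ with
$$\tau/\varepsilon\to L,\qquad x_i/\tau-n_i\to0\quad(i\le m).\tag{4}$$
Put $\delta=\tau/J$ and $T=n\tau$. It suffices to consider horizons of this form. Below, $o(1)$ refers to letting $n\to\infty$ and then $K\to\infty$, uniformly over policies. The constants $C$ do not depend on $n$, $K$ or the policy.

**Step 2: Idle servers control $\Phi$.** Delay the policy by an independent time uniform on $[0,\tau]$, admitting nobody before then. For fixed $K$, this changes the time averages by $O(1/n)$. It also ensures that, for every $s\in[0,\tau]$,
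$$\frac1n\sum_{v=1}^n\mathbb EY_{(v-1)\tau+s}=\langle Y\rangle_T+O(K/n).$$
Let $\xi_j=\varepsilon(Y_{j\delta}-Y_{(j-1)\delta})$ for $1\le j\le nJ$. In each cell, the linear interpolation $x$ of $\varepsilon Y$ is nonnegative, so $\tilde x\le x$. It follows that
$$-\frac1n\mathbb E\Phi(\xi)\le(bL+2)\,\varepsilon\langle Y\rangle_T+1+o(1).\tag{5}$$

**Step 3: Replacing the policy by Gaussian noise.** We have $\xi=\sum_{A_j\le T}u(A_j,S_j)$, where
$$u(t,s)=\varepsilon\big(\mathbf e_{\lceil(t+s)/\delta\rceil}-\mathbf e_{\lceil t/\delta\rceil}\big)$$
and $\mathbf e_j=0$ for $j>nJ$. Write $\mathbb E_S$ for the average over $S\sim F$, and abbreviate $u=u(t,S)$. Define
$$\mu_t=K\int_t^T\mathbb E_S[u(t',S)]\,dt',\qquad\Sigma_t=K\int_t^T\mathbb E_S[u(t',S)u(t',S)^\top]\,dt',$$
$$w(t,x)=\mathbb Ee^{\Phi(x+\mu_t+Z_{\Sigma_t})}.$$
For almost every $t$, the function $w$ solves the heat equation
$$\partial_tw=-K\,\mathbb E_S\big[\partial_uw+\tfrac12\partial_u^2w\big].$$

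The vector $u$ meets at most two blocks, so $|\partial_u^k\Phi|\le C\varepsilon^k$ for $k=1,2,3$. Put $U=\log w$ and $g=U(t,x+u)-U(t,x)$. Then $|g|\le C\varepsilon$ and $|\partial_u^3w|\le C\varepsilon^3w$. Since $K\varepsilon^3=1$, Taylor's formula gives
$$\big|\partial_tU+K\,\mathbb E_S[e^g-1]\big|\le C .$$
Apply (1) to the process $U\big(t,\sum_{A_j\le t}u(A_j,S_j)\big)$. It starts at $U(0,0)\le\Pi(\Sigma_0)$ and ends at $\Phi(\xi)$. We obtain
$$\mathbb E\Phi(\xi)\le\Pi(\Sigma_0)+CT+\mathbb E\int_0^TK\sup_{|g|\le C\varepsilon}(a_tg-e^g+1)\,dt .$$
The supremum is at most $\min\{H(a_t),\,C\varepsilon|a_t-1|\}$. Use the first bound near $a_t=1$ and the second elsewhere. By the hypotheses on $h$, the supremum is then at most $(1+o(1))h(a_t)$, uniformly in $a_t$. Combining this with (4) and (5),
$$-\frac1n\Pi(\Sigma_0)\le(1+o(1))\Big(L+\frac2b\Big)\varepsilon\langle bY+Kh(a)\rangle_T+1+o(1).\tag{6}$$
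The left side does not depend on the policy.

**Step 4: Keeping only the large atoms.** Let $q_k=\mathbb P(\lfloor\vartheta+S/\delta\rfloor=k)$, where $\vartheta$ is uniform on $(0,1)$ and independent of $S$. Put $Q=\sum_{k\ge0}q_kV_{nJ}^k$. Direct computation gives
$$\Sigma_0=\frac\delta\varepsilon\Big[I+\operatorname{diag}\Big(\sum_{k<j}q_k\Big)_{j\le nJ}-Q-Q^\top\Big].$$
Let $q'$ put mass $p_i$ at $Jn_i$ for each $i\le m$, and define
$$Q'=\sum_kq_k'V_{nJ}^k,\qquad\Sigma'=\frac LJ\big[2I-Q'-Q'^\top\big].$$

By (4), the contribution of the first $m$ atoms to $q$ differs from $q'$ by $o(1)$ in $\ell^1$. The rest of $q$ has total mass at most one. Each of its entries is at most the mass that the rest of $F$ gives to an interval of length $2\delta$, which is at most $p_{m+1}+o(1)$. Hence
$$\|q-q'\|_2\le\sqrt{p_{m+1}}+o(1).$$
Also $\|Q-Q'\|_{\rm F}^2\le nJ\|q-q'\|_2^2$, the partial sums of $q$ tend to one, and $\delta/\varepsilon\to L/J$. Therefore
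$$\|\Sigma_0-\Sigma'\|_{\rm F}/\sqrt n\le2L\sqrt{p_{m+1}/J}+o(1).$$
Lemma 8 and the choice of $m$ now give
$$\Pi(\Sigma_0)/n\le\Pi(\Sigma')/n+1+o(1).\tag{7}$$

**Step 5: The Brownian bound.** Take $X$ as in Lemma 7, with the above $p_i$ and $n_i$. Since $V_{nJ}^{Jn_i}=V_n^{n_i}\otimes I_J$, the increments of $X$ over $J$ equal subintervals have covariance $\Sigma'$. The process $X$ is the sum of its linear interpolation and independent Brownian bridges, and each coordinate has variance rate $2$.

Apply Jensen's inequality to the bridges. By the choice of $J$, replacing $\Psi_J$ by $\Psi$ costs at most one per block. Replacing $\hat\Psi$ by $\Psi_J$ costs at most one more. Lemma 7 yields
$$\Pi(\Sigma')/n\le-\kappa_Db^{2/3}L+\log(1+bL/2)+2.\tag{8}$$
By (6), (7) and (8), the limit inferior in the proposition is at least
$$\frac{\kappa_Db^{2/3}L-\log(1+bL/2)-4}{L+2/b}.$$
Let $L\to\infty$. If $F$ has no atoms, then $m=0$ and $P=0$, so we may use $\omega$ in (8). ∎

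## 6 Optimal Pricing with Deterministic Service Times

We now show that Theorem 5 is sharp. Let $F=\delta_1$ be the point mass at one. We first solve an auxiliary problem with exponential valuations, and then transfer its policy to general valuations.

### 6.1 Exponential valuations

The state is the ordered vector $0\le x_1\le\dots\le x_K\le1$ of remaining service times, with zeros for idle servers. If $x_1=0$, an admission leads to the state $\hat x=(x_2,\dots,x_K,1)$. Put $N=K+1$ and $\zeta=e^{2\pi\mathrm i/N}$. Let $W$ be the principal branch of the Lambert function [17]. For $t>0$, define
$$s_j=NW(-t\zeta^j)\quad(1\le j\le K),\qquad\theta(t)=\sum_js_j,\qquad z(t)=Nte^{\theta(t)/N},$$
$$\psi(x)=\frac{\det\big[s_j^{K-i}e^{-s_jx_i}\big]_{i,j=1}^K}{\det\big[s_j^{K-i}\big]_{i,j=1}^K}.$$

**Proposition 9.** Let $F=\delta_1$ and $\bar G(p)=e^{-p}$. For every $K\ge1$ and $\lambda>0$, exactly one $t>0$ satisfies $z(t)=\lambda/e$. For this $t$, the optimal revenue rate is $\theta(t)$. It is attained, as a limit, by the price $1+\log(\psi(x)/\psi(\hat x))$, and this price is at least $1$.

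**Lemma 10.** Fix $b>0$ and let $\lambda=Ke^{1+b}$. The optimal revenue rate in Proposition 9 is
$$K(1+b)-\kappa_Db^{2/3}K^{1/3}+O(1).$$

Both proofs are in Appendix C.

### 6.2 General valuations

**Theorem 11.** Under Assumption 1, $\Delta_K^{\rm age}(\delta_1)/\gamma_K\to\kappa_D$.

*Proof.* Theorem 5 gives the lower bound. For the upper bound, put $b=c/\sigma$. Let $Ka^*_t$ and $Y^*_t$ be the admission rate and the number of idle servers under the policy of Proposition 9 with $\lambda=Ke^{1+b}$. Then $a_t^*\le e^b$.

The revenue curve of this auxiliary system is $1+b+b(a-1)-H(a)$. By Lemmas 3 and 10,
$$\lim_T\langle bY^*+KH(a^*)\rangle_T=\kappa_Db^{2/3}K^{1/3}+O(1).\tag{9}$$
Fix $\eta>0$. Apply Proposition 6 to the auxiliary system with $h(a)=H(a)(1-\frac12\mathbf 1_{\{|a-1|>\eta\}})$, and subtract the result from (9). This gives
$$\limsup_T\big\langle KH(a^*)\mathbf 1_{\{|a^*-1|>\eta\}}\big\rangle_T=o(K^{1/3}).\tag{10}$$

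The provider now maintains a copy of the auxiliary system. While $a_t^*\le\Lambda$, it quotes the price that admits real jobs at rate $Ka_t^*$, and records these jobs in the copy. While $a_t^*>\Lambda$, it admits nobody, and adds fictitious jobs to the copy at rate $Ka^*_t$. The copy has the law of the auxiliary system and contains every real job. So this is a feasible age policy.

Its revenue is $\mathbb E\int Kr(a_t^*)\,dt$, if we set $r=0$ above $\Lambda$. Extend $\ell$ accordingly. The proof of Lemma 3 shows that the loss is $\langle cY^*+K\ell(a^*)\rangle_T+o(1)$.

Given $\eta'>0$, choose $\eta$ so that $\ell\le(1+\eta')\sigma H$ on $[1-\eta,1+\eta]$. On the rest of $[0,e^b]$, we have $\ell\le C_\eta H$. By (9) and (10), the loss is at most
$$(1+\eta')\sigma\kappa_Db^{2/3}K^{1/3}+o(K^{1/3})=\big((1+\eta')\kappa_D+o(1)\big)\gamma_K .$$
Let $\eta'\to0$. ∎

Theorems 4, 5 and 11 together answer Problem 2.

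**Corollary 12.** Under Assumption 1, for every fixed $F$,
$$\limsup_{K\to\infty}\frac{\theta_K^{\rm res}(F)-\theta_K^{\rm occ}}{\gamma_K}\ \le\ \kappa_M-\kappa_D\ =\ \lim_{K\to\infty}\frac{\theta_K^{\rm age}(\delta_1)-\theta_K^{\rm occ}}{\gamma_K}.$$

*Remark.* Erlang distributions converge to $\delta_1$ as the number of phases grows. Yet by Theorem 4(b), age policies gain only $o(\gamma_K)$ under each of them. The limit in $K$ and the limit in the number of phases do not commute.

## 7 Numerical Evaluation

We take the example of [1] with $K=5$, arrival rate $25$, service rate $2$ and $\bar G(p)=e^{-p}$. The best uniform price earns about $7.62$ per unit time, and the best occupancy policy earns about $7.73$. For deterministic service, we apply Proposition 9 with $\lambda=12.5$ and rescale time. This gives $t\approx0.4005$ and a revenue rate of about $7.79$. In this example, elapsed times add more than half as much as occupancy adds to uniform pricing.

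## 8 Conclusion

For large systems satisfying Assumption 1, the optimal loss under any fixed service distribution lies asymptotically between $\kappa_D\gamma_K$ and $\kappa_M\gamma_K$. Deterministic service attains the lower end. Distributions with bounded densities attain the upper end when only elapsed times are observed.

We have not shown that deterministic service is best for each finite $K$, or that it is the only distribution attaining $\kappa_D$. The exact constants for other distributions with atoms, and for residual policies under smooth distributions, also remain open.

## A Proof of Theorem 4

We use the following standard fact, for $A,B>0$. Among functions $\varphi$ on $\mathbb R_+$ with $\varphi(0)=0$ and $\int\varphi^2=1$,
$$\min\int_0^\infty\big(A\varphi'^2+Bx\varphi^2\big)\,dx=\omega A^{1/3}B^{2/3}.\tag{11}$$
The minimizer is a multiple of $\mathrm{Ai}((B/A)^{1/3}x-\omega)$. Put $E=\omega(2\sigma c^2)^{1/3}$, so that $EK^{1/3}=\kappa_M\gamma_K$.

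We prove the upper bound on the loss for occupancy policies, and the lower bound for age policies under the hypothesis of (b). Together these give (b). Taking $F$ exponential then gives (a).

### A.1 An occupancy policy

Take the minimizer of (11) for $A=2\sigma$ and $B=c$. Beyond a large point, replace it by the exponential with the same value and slope, and normalize. The resulting $C^1$ function $\varphi$ has energy arbitrarily close to $E$, and $\varphi'/\varphi$ is bounded below. Set
$$\varphi_y=\varphi(\varepsilon(y+1)),\qquad a_y=\Big(1-\frac{y-1}K\Big)\frac{\varphi_{y-1}^2}{\varphi_y^2}\quad(1\le y\le K).$$
Then $a_y\le e^{C\varepsilon}\le\Lambda$ for large $K$. By (2), $\pi_y=(1+o(1))\varepsilon\varphi_y^2$. The state $y=0$ contributes $K\pi_0\ell(0)=O(1)$ to the loss.

If $\varepsilon y\to x>0$, then $(a_y-1)/\varepsilon\to-2\varphi'(x)/\varphi(x)$. Moreover, $\varphi_y|a_y-1|/\varepsilon$ is bounded by a fixed, exponentially decaying function of $\varepsilon y$. Since $\ell(a)\le C(a-1)^2$, dominated convergence gives
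$$\varepsilon\sum_y\pi_y\big(cy+K\ell(a_y)\big)\to\int_0^\infty\big(cx\varphi^2+2\sigma\varphi'^2\big)\,dx .$$
By Lemma 3, $\limsup_K\varepsilon\Delta_K^{\rm occ}\le E$.

### A.2 The departure rate is nearly constant

Consider an age policy and a horizon $T$ that is large relative to $K$. For the lower bound we may assume $\langle cY+K\ell(a)\rangle_T\le(E+1)K^{1/3}$. Then
$$\langle Y\rangle_T=O(K^{1/3}),\qquad\langle|a-1|\rangle_T=O(K^{-1/3}).$$
In the policy's own filtration, departures have intensity
$$d_t=\sum_{A_j<t}\nu(t-A_j)\mathbf 1_{\{S_j\ge t-A_j\}}.$$
We claim that, uniformly over such policies,
$$\langle|d-K|\rangle_T=o(K^{2/3}).\tag{12}$$

Set $a_t=0$ for $t<0$, and put $u=a-1$. By (1), $d_t-K(f*a)(t)$ is a compensated sum. Split it according to whether $\nu$ exceeds $\rho=K^{2/3}$.

- The part with $\nu\le\rho$ has variance at most $\Lambda K\,\mathbb E[\nu(S);\nu(S)\le\rho]=o(K\rho^{1/2})$.
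- The other part has mean absolute value at most $2\Lambda K\,\mathbb P(\nu(S)>\rho)=o(K\rho^{-1/2})$.

Both estimates use $\mathbb E\sqrt{\nu(S)}<\infty$. So $\mathbb E|d_t-K-K(f*u)(t)|=o(K^{2/3})$. It remains to show that $\langle|f*u|\rangle_T=o(K^{-1/3})$.

Again by (1), $K-Y_t-K(\bar F*a)(t)$ is centred, with variance at most $\Lambda K$. Hence
$$\langle|\bar F*u|\rangle_T=O(K^{-1/2}).$$
Regard $\bar F$ as zero on the negative half line. Its Fourier transform equals $1$ at the origin and $(1-\mathbb Ee^{-\mathrm isS})/(\mathrm is)$ at $s\ne0$. It never vanishes, because $F$ has a density.

Wiener's theorem [18, Chapter 9] states that the translates of an integrable function with nonvanishing Fourier transform span a dense subspace of $L^1(\mathbb R)$. So for any $\eta>0$, the density $f$ is within $\eta$ in $L^1$ of a finite linear combination of translates of $\bar F$. Since $u$ is bounded, shifts affect the time averages only by terms that vanish as $T\to\infty$. Thus, for large $T$,
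$$\langle|f*u|\rangle_T\le C_\eta K^{-1/2}+C\eta K^{-1/3}.$$
Letting $K\to\infty$ and then $\eta\to0$ proves (12).

### A.3 The lower bound

Fix $\eta>0$. Let $\varphi(x)=\mathrm{Ai}((c/2\sigma)^{1/3}(x+\eta)-\omega)$ and $g=-2\sigma\varphi'/\varphi$. Airy's equation gives, for $x\ge0$,
$$cx+g'-g^2/(2\sigma)=E-c\eta .$$
For large $x$ we have $g>0$ and $0\le g'\le\eta$. In that region, multiply $g'$ by a smooth cutoff that decreases from one to zero. This produces a bounded smooth function, still called $g$, with bounded derivatives and
$$cx+g'-g^2/(2\sigma)\ge E-(c+1)\eta\qquad(x\ge0).\tag{13}$$

Put $g_y=\varepsilon g(\varepsilon y)$. The process $\sum_{y=1}^{Y_t}g_y$ is bounded, so its mean drift $\langle d\,g_{Y+1}-Ka\,g_Y\rangle_T$ vanishes as $T\to\infty$. By (12),
$$\langle cY+K\ell(a)\rangle_T=\big\langle cY+K\ell(a)+Kg_{Y+1}-Ka\,g_Y\big\rangle_T+o(K^{1/3}).$$

When $Y=0$ we have $a=0$, and the expression on the right is at least $K\ell(0)-CK^{2/3}$. This is of order $K$, because $\ell(0)>0$.

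When $Y=y\ge1$, the expression equals
$$cy+K(g_{y+1}-g_y)+K\big(\ell(a)-(a-1)g_y\big).$$
As $s\to0$, we have $\inf_a\{\ell(a)-(a-1)s\}=-s^2/(2\sigma)+o(s^2)$. By (13), the expression is therefore at least $K^{1/3}(E-(c+1)\eta-o(1))$, uniformly in $y$. Apply Lemma 3 and let $\eta\to0$. ∎

## B Proof of Lemma 7

Put $E_b=\kappa_Db^{2/3}$.

**Step 1: A single chain.** For $\varphi\in C_c^\infty((0,\infty)^k)$, define
$$\mathcal E_k(\varphi)=\frac12\sum_{j=0}^k\|(\partial_{j+1}-\partial_j)\varphi\|_2^2+b\int|y|\varphi^2,\qquad\partial_0=\partial_{k+1}=0 .$$
We claim that
$$\mathcal E_k(\varphi)\ge kE_b\|\varphi\|_2^2.\tag{14}$$

Discard the terms $j=0$ and $j=k$, and change variables to $z_j=y_1+\dots+y_j$. Then $\partial/\partial z_j=\partial_j-\partial_{j+1}$ for $j<k$. For fixed $z_k=|y|$, the remaining variables range over the simplex $0<z_1<\dots<z_{k-1}<z_k$.

Extend $\varphi$ antisymmetrically to the cube $(0,z_k)^{k-1}$ and expand it in sine functions. Only products with distinct frequencies occur. Hence the Dirichlet energy on the simplex is at least
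$$\frac{\pi^2}{z_k^2}\sum_{j=1}^{k-1}j^2\ \ge\ \frac{\pi^2(k-1)^3}{3z_k^2}$$
times the squared norm. For $\|\varphi\|_2=1$, this gives
$$\mathcal E_k(\varphi)\ge\inf_{x>0}\Big\{\frac{\pi^2(k-1)^3}{6x^2}+bx\Big\}=(k-1)E_b .$$

Now apply this bound to the tensor power $\varphi^{\otimes l}$. The cross terms at the junctions vanish, because $\int\varphi\,\partial_j\varphi=0$. So
$$l\,\mathcal E_k(\varphi)=\mathcal E_{lk}(\varphi^{\otimes l})\ge(lk-1)E_b .$$
Letting $l\to\infty$ proves (14). For $k=1$, (11) gives the better constant $\omega b^{2/3}$.

**Step 2: Decomposition into chains.** Form a network on $\{1,\dots,n\}$ with an extra source and sink. Send flow $p_i$ from $v$ to $v+n_i$ whenever $v+n_i\le n$. Add edges from the source and to the sink so that each $v$ has inflow and outflow exactly one.

For an edge from $v$ to $v'$, put $d=\mathbf e_{v'}-\mathbf e_v$, where the source and sink correspond to the zero vector. Then $\Gamma$ is the sum of the matrices $dd^\top$, weighted by the flows.

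The network is acyclic, so the flow is a weighted sum of simple paths from source to sink. The weights of the paths through any vertex add up to one. In particular, $\Gamma$ is positive definite. The form
$$\mathcal E(\varphi)=\frac12\int\nabla\varphi^\top\Gamma\nabla\varphi+b\int|y|\varphi^2$$
is the corresponding weighted sum of forms $\mathcal E_k$, each acting on the $k$ coordinates of one path. The weighted sum of the lengths $k$ is $n$. By (14),
$$\mathcal E(\varphi)\ge nE_b\|\varphi\|_2^2\qquad\text{for }\varphi\in C_c^\infty((0,\infty)^n).\tag{15}$$
If $P=0$, every path has $k=1$, and $E_b$ can be replaced by $\omega b^{2/3}$.

**Step 3: The Feynman–Kac formula.** We may assume $X(0)=\beta(0)=0$. Kill the process $y+X+\beta$ when it leaves the positive orthant, and also at rate $b$ times its coordinate sum. On each linear piece of $\beta$, its generator is
$$\tfrac12\nabla\cdot\Gamma\nabla+\beta'\cdot\nabla-b|y|,$$
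with Dirichlet boundary conditions. The drift term is antisymmetric in $L^2$. So by (15) and the usual energy estimate, the transition operator $\mathcal T$ over $[0,L]$ has $L^2$ norm at most $e^{-nE_bL}$. For $\chi(y)=e^{-|y|}$, this gives
$$\int\chi\,\mathcal T\chi\le2^{-n}e^{-nE_bL}.$$

We compute the left side by first fixing the path $X$ and integrating over $y$. Put $x_v=X_v+\beta_v$. The process stays in the orthant exactly when each $y_v=-\min x_v+h_v$ with $h_v>0$. In that case, coordinate $v$ contributes the factor $\exp(-\Psi(x_v)-(bL+2)h_v)$. Hence
$$\int\chi\,\mathcal T\chi=(bL+2)^{-n}\,\mathbb E\exp\Big(-\sum_v\Psi(x_v)\Big),$$
and the lemma follows. ∎

## C Proofs for Deterministic Service Times

### C.1 Proof of Proposition 9

Fix $t>0$, and write $\theta=\theta(t)$ and $z=z(t)$. The points $-t\zeta^j$ avoid the negative real axis, are distinct, and form a set closed under conjugation. So the $s_j$ are distinct and continuous in $t$, and $\theta$ and $\psi$ are real. Clearly $\psi(0)=1$.

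**Step 1: An eigenvalue equation.** We have $s_je^{s_j/N}=-Nt\zeta^j$. Multiply these identities over $j$ and use $\prod_{j=1}^K(-\zeta^j)=1$. This gives $z\prod_ls_l=(Nt)^N$. Raising each identity to the power $N$ then gives
$$s_j^Ne^{s_j}=(-1)^{K-1}z\prod_ls_l.\tag{16}$$
Let $\mathcal D=-\sum_{i:x_i>0}\partial_i$ be the derivative along the motion between admissions. We claim that
$$\mathcal D\psi(x)+z\,\psi(\hat x)\mathbf 1_{\{x_1=0\}}=\theta\psi(x).\tag{17}$$

Summing over all coordinates gives $-\sum_i\partial_i\psi=\theta\psi$. If $i\ge2$ and $x_i=0$, then differentiating row $i$ gives the negative of row $i-1$, so $\partial_i\psi=0$. It remains to show that $-\partial_1\psi(x)=z\psi(\hat x)$ when $x_1=0$.

The numerator of $-\partial_1\psi(x)$ is that of $\psi(x)$, with the first row replaced by $(s_j^K)_j$. In the numerator of $\psi(\hat x)$, factor $s_j$ out of column $j$ and move the last row to the top. This yields the factor $(-1)^{K-1}\prod_ls_l$, the first row $(s_j^{-1}e^{-s_j})_j$, and the same remaining rows. Now (16) proves (17).

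**Step 2: Positivity and monotonicity.** As $t\to0$, we have $s_j/t\to-N\zeta^j$. Cancelling the powers of $t$ row by row shows that $\psi\to1$ uniformly. So the open set $\{t>0:\min\psi>0\}$ is nonempty.

This set is also closed in $(0,\infty)$. Indeed, if $\psi\ge0$, then (17) gives $\mathcal D\psi\le\theta\psi$. Following the motion for one unit of time yields $1=\psi(0)\le e^\theta\psi(x)$. Hence $\psi>0$ for every $t$.

Next, admit all points of a Poisson process of rate $z$, and kill the system when an arrival finds it full. Let $X_s$ be its state. By (17),
$$\psi(x)=e^{z-\theta}\,\mathbb E_x\big[\psi(X_1);\ \text{survival to time }1\big].$$
Drive the systems started from $x$ and $\hat x$ by the same arrivals. If the second survives, so does the first, and their states agree at time $1$. Thus $\psi(\hat x)\le\psi(x)$.

**Step 3: Verification.** Let $\lambda=ez$, and put $\alpha^*(x)=z\psi(\hat x)\mathbf 1_{\{x_1=0\}}/\psi(x)$. This is the admission rate induced by the stated price. By Step 2, that price is at least $1$.

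By (17), $\mathcal D\log\psi=\theta-\alpha^*$. An admission changes $\log\psi$ by $\log(\alpha^*/z)$. Admitting at rate $\alpha$ earns revenue at rate $\alpha+\alpha\log(z/\alpha)$. So under any policy with admission rate $\alpha_s$ and state $X_s$,
$$\mathbb ER(T)+\mathbb E\log\psi(X_T)=\theta T-\mathbb E\int_0^T\alpha^*(X_s)\,H\Big(\frac{\alpha_s}{\alpha^*(X_s)}\Big)\,ds .$$
Here the integrand is taken to be zero in full states. The function $\log\psi$ is bounded, $H\ge0$ and $H(1)=0$. Hence $\theta$ is the optimal revenue rate, and $\alpha^*$ attains it.

In particular, $\theta(t)\ge0$, so $z(t)\to\infty$ as $t\to\infty$. Also $z(t)\to0$ as $t\to0$. By continuity, $z(t)$ takes every positive value. Finally, $z$ determines the optimal rate $\theta$, and hence determines $t=ze^{-\theta/N}/N$. ∎

### C.2 Proof of Lemma 10

Let $t=e^{\rho-1}$ with $\rho>0$ small. Put $w(y)=W(te^{\mathrm iy})$, extended continuously to $[-\pi,\pi]$. Then $w+\log w=\rho-1+\mathrm iy$. Differentiating gives
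$$w'=\frac{\mathrm iw}{1+w},\qquad w''=-\frac w{(1+w)^3}.$$
Near $y=\pm\pi$, the quantity $v=1+w$ solves $v+\log(1-v)=\rho+\mathrm i(y\mp\pi)$. Since $W=-1$ only at the branch point, it follows that $|v|^2\asymp\rho+\pi-|y|$ on $[-\pi,\pi]$. Hence $\int|w''|=O(\rho^{-1/2})$.

At $y=\pi$, inverting the series gives
$$\operatorname{Im}v=\sqrt{2\rho}\,(1+O(\rho)),\qquad\operatorname{Re}v=\tfrac23\rho\,(1+O(\rho)).$$
Because $(v^2/2)'=\mathrm iw$ and $v(-\pi)=\overline{v(\pi)}$,
$$\frac1{2\pi}\int_{-\pi}^\pi w\,dy=\frac{\operatorname{Re}v(\pi)\operatorname{Im}v(\pi)}\pi=\frac{2\sqrt2}{3\pi}\rho^{3/2}(1+O(\rho)).$$

Now $\theta(t)/N=\sum_{j=1}^{N-1}w(-\pi+2\pi j/N)$. Apply the trapezoidal rule with $N$ intervals. The endpoint term is $\operatorname{Re}w(\pi)=-1+O(\rho)$, so
$$\frac{\theta(t)}N=1+\frac{2\sqrt2}{3\pi}N\rho^{3/2}+O\big(\rho+N\rho^{5/2}+N^{-1}\rho^{-1/2}\big).$$
Take $\rho=xN^{-2/3}$, with $x$ in a compact subset of $(0,\infty)$. Then
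$$\log\frac{z(t)}N=\rho-1+\frac{\theta(t)}N=\frac{2\sqrt2}{3\pi}x^{3/2}+O(N^{-2/3}).$$
We need $z(t)=Ke^b$, that is, $\log(z(t)/N)=b+O(1/N)$. By the intermediate value theorem and the uniqueness of $t$, the solution has
$$x=\Big(\frac{3\pi b}{2\sqrt2}\Big)^{2/3}+O(N^{-2/3})=\kappa_Db^{2/3}+O(N^{-2/3}).$$
Therefore
$$\theta=N\Big(1+\log\frac zN-\rho\Big)=K(1+b)-\kappa_Db^{2/3}K^{1/3}+O(1).\qquad∎$$
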